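\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pois}{Pois}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{On Posterior Collapse in Bayesian Mixed Poisson Regression Models
Under Extreme Covariate Values: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian regression model rejects an outlier if the influence of that observation on the posterior vanishes as it moves to infinity. \citet{PV} showed that mixed Poisson models do not reject outlying covariates: under tail conditions on the mixing distribution, one positive count with a diverging covariate drives the posterior of the regression coefficient to a point mass at zero. We prove this theorem with one gamma integral and two elementary bounds. The proof uses no tail estimates and no interchange of limit and integral. It holds for every mixing distribution on $(0,\infty)$, gives a bound at finite covariate values, and extends to several covariates, Gaussian random effects and several outliers. We also revisit the $x$-outlier rejective model of the same authors. It rejects covariate outliers with positive counts, but we show that their claim of rejection for zero counts is false, and we give the correct limit.
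\end{abstract}

\noindent\textbf{Keywords:} Count Regression, Posterior Collapse, High Leverage Points.

\section{Introduction}

A single anomalous observation can dominate a regression analysis. The Bayesian theory of robustness studies this risk by sending the observation to infinity and asking whether the posterior returns to the one given by the remaining data \citep{OHagan,OHaganPericchi}. When the target value diverges, sufficiently heavy tails give a positive answer, for instance in location--scale models \citep{Desgagne}, Gamma regression \citep{GagnonWang} and mixed Poisson regression \citep{HIS}. Simplified proofs of results of this kind have been given by \citet{Hamura} and \citet{Gagnon}.

A diverging covariate has a different effect. \citet{Croux} found that severe outliers pull the maximum likelihood estimator in logistic regression to zero. For counts, \citet{PV}, hereafter PV, showed that a positive count with a diverging covariate pulls the whole posterior of the coefficient to zero, so that mixed Poisson models cannot reject it. This is their main result (PV, Theorems 3.7 and 3.8), and theirs is the only proof of it that we know.

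The proof of PV goes through three lemmas (their Lemmas A.2--A.4). They show that the likelihood of the outlier vanishes as its covariate $x$ diverges, then use both tails of the mixing density to show that it is $o(1/|x|)$, and finally evaluate the marginal likelihood and the posterior tail mass asymptotically by dominated convergence. PV note that the last computation, their Equation (7), already implies the collapse. It needs the likelihood to be integrable in the linear predictor, which they assert by an appeal to moments but do not derive. The regular observations are brought in afterwards.

In this work, we replace this analysis by a single inequality. We keep two ideas of PV: the substitution $z=x\beta$, and the observation that the marginal likelihood has order $1/|x|$. We also use two familiar tools. The first is that the Poisson probability of a count $y\ge1$ integrates to $1/y$ over the log-rate, an integral that appears in work on posterior propriety \citep[e.g.,][Appendix A5.1]{SteelZens}. The second is to bound a marginal likelihood from below by integrating over a small set, as in proofs of posterior consistency \citep{Schwartz}. Our contribution is to observe that these suffice. Mixing does not change the integral, so the tail conditions disappear. The lower bound removes the need for dominated convergence and for continuity of the prior, and it handles all observations at once.

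Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the results, proves the collapse in full, and treats the $x$-outlier rejective model. Section~\ref{sec:discussion} concludes, and the Appendix contains the remaining proofs.

\section{Mixed Poisson count regression}\label{sec:model}

\subsection{The model and its prior}

Given covariates $\boldsymbol{x}_i\in\R^p$, the counts $y_1,\dots,y_{n+1}$ are conditionally independent with
\begin{equation}\label{eq:model}
y_i\mid\beta,\zeta,\eta_i\sim\Pois\big(\eta_i\exp(\boldsymbol{x}_i^\top\beta+\zeta_i)\big),\qquad \eta_i\sim\pi .
\end{equation}
Here $\zeta$ is a Gaussian random effect, and the $\eta_i$ are independent of each other and of $(\beta,\zeta)$. The mixing distribution $\pi$ is an arbitrary probability distribution on $(0,\infty)$.

PV state and prove their theorems for one covariate and no random effect. We work in that setting too, and return to the full model in Corollary~\ref{cor:full}. The likelihood of observation $i$ is then $f(y_i|x_i\beta)$, where
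\[
f(y|z)=\E\big[\Pois(y|e^z\eta)\big]\in(0,1],\qquad \Pois(y|\lambda)=\lambda^ye^{-\lambda}/y!,\qquad \eta\sim\pi .
\]
We assume throughout that the prior density of $\beta$ satisfies
\begin{equation}\label{eq:prior}
\pi_\beta\le M\ \text{ on }\R,\qquad \pi_\beta\ge\kappa\ \text{ on }[-\rho,\rho],
\end{equation}
for some $M,\kappa,\rho>0$. This covers Gaussian priors and every bounded continuous prior with $\pi_\beta(0)>0$. Positivity at zero is also implicit in PV, whose proof divides by $\pi_\beta(0)$.

\subsection{Alternative mixing distributions}

PV assume that $\pi$ has at most a log regularly varying right tail and at most polynomial divergence at zero, that is, for some $b>0$ and $0<a<1$,
\begin{equation}\label{eq:PVtails}
\pi(u)=O\big(u^{-1}(\log u)^{-1-b}\big)\ \text{ as }u\to\infty,\qquad
\pi(u)=O(u^{a-1})\ \text{ as }u\to0 .
\end{equation}
We need a tail condition only for the last assertion of Theorem~\ref{th:nonrobust}, which concerns pointwise limits of densities. There we ask that, outside a compact subset of $(0,\infty)$, $\pi$ have a density with
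\begin{equation}\label{eq:tails}
u\,|\log u|\,\pi(u)\to0\qquad\text{as }u\to0\text{ and as }u\to\infty .
\end{equation}
Clearly \eqref{eq:PVtails} implies \eqref{eq:tails}. Condition \eqref{eq:tails} holds for all four models considered by PV: Poisson ($\pi=\delta_1$), Negative Binomial, Poisson-Rescaled Beta and Poisson-log-$t$. The log-$t$ density with $k$ degrees of freedom is of order $u^{-1}|\log u|^{-k-1}$ at the origin. This is not $O(u^{a-1})$ for any $a>0$, so that model falls outside \eqref{eq:PVtails}.

\section{Mixed Poisson regression under extreme covariates}\label{sec:results}

\subsection{Defining robustness to extreme outliers of type-$x$}

The last observation is the outlier, and we write $x=x_{n+1}$ and $y=y_{n+1}$. The posterior density given all the data is
\begin{equation}\label{eq:bayes}
p_x(\beta)=\frac{N_x(\beta)}{\int_\R N_x(t)\,dt},\qquad
N_x(\beta)=\pi_\beta(\beta)\prod_{i=1}^{n+1}f(y_i|x_i\beta).
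\end{equation}
Let $q$ be the posterior density given only $y_1,\dots,y_n$, and let $R_x(\beta)=p_x(\beta)/q(\beta)$. Statements about $R_x(\beta)$ refer to points with $\pi_\beta(\beta)>0$. The notation $x\to\pm\infty$ means that a statement holds in each direction, with the other data fixed.

\begin{definition}[Asymptotic rejection of outliers of type-$x$; PV, Definition 3.3]
The model rejects large (small) outliers of type-$x$ if $p_x$ converges in distribution to $q$ as $x\to+\infty$ ($x\to-\infty$).
\end{definition}

\subsection{Non robustness of mixed Poisson models to extreme outliers of type-$x$}

The next three theorems contain Theorems 3.7, 3.8 and 3.9 of PV, respectively. The first says that the posteriors with and without the outlier do not agree in the limit at any point.

\begin{theorem}\label{th:nonrobust}
Let $y\ge1$. For every mixing distribution and every $\beta$,
\[
R_x(\beta)\nrightarrow1\quad\text{as }x\to\pm\infty .
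\]
In fact $R_x(0)\to\infty$, and $\liminf R_x(\beta)=0$ for $\beta\ne0$. If \eqref{eq:tails} holds, then $\sup_{|\beta|\ge\varepsilon}p_x(\beta)\to0$ for every $\varepsilon>0$, and so $R_x(\beta)\to0$ for $\beta\neq0$.
\end{theorem}

The second is the main theorem.

\begin{theorem}\label{th:collapse}
Let $y\ge1$. For every mixing distribution,
\[
p_x\to\delta_0\quad\text{in distribution as }x\to\pm\infty .
\]
Moreover, there is a constant $C$, not depending on any covariate, such that
\begin{equation}\label{eq:domination}
p_x(\beta)\le C\,|x|\,f(y|x\beta)\qquad\text{for all }\beta\in\R
\end{equation}
whenever $|x|\ge\max\{1/\rho,|x_1|,\dots,|x_n|\}$.
\end{theorem}

For a zero count the posterior is truncated instead. Put $H=(-\infty,0)$ when $x\to+\infty$ and $H=(0,\infty)$ when $x\to-\infty$, and let $Q=\int_Hq(\beta)\,d\beta$. Since the likelihood is positive, \eqref{eq:prior} gives $0<Q<1$.

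\begin{theorem}\label{th:zero}
Let $y=0$. For every mixing distribution, $p_x(\beta)\to q(\beta)\I(\beta\in H)/Q$ as $x\to\pm\infty$, at every $\beta\neq0$ and in total variation.
\end{theorem}

Theorems~\ref{th:nonrobust} and \ref{th:zero} are proved in the Appendix. We give the complete proof of Theorem~\ref{th:collapse} here. It starts from the fact that the area under the likelihood does not depend on $\pi$.

\begin{lemma}\label{lem:area}
For every mixing distribution and every integer $y\ge1$, $\ \int_\R f(y|z)\,dz=1/y$.
\end{lemma}

\begin{proof}
For fixed $\eta>0$, the substitution $\lambda=e^z\eta$, $dz=d\lambda/\lambda$, gives
\[
\int_\R\Pois(y|e^z\eta)\,dz=\int_0^\infty\frac{\lambda^{y-1}e^{-\lambda}}{y!}\,d\lambda=\frac1y .
\]
Average over $\eta$, using Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
Every likelihood factor in \eqref{eq:bayes} is at most one, so
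\[
N_x(\beta)\le Mf(y|x\beta).
\]
Let $|x|\ge\max\{1/\rho,|x_1|,\dots,|x_n|\}$. On the interval $|\beta|\le1/|x|$ we have $\pi_\beta(\beta)\ge\kappa$ and $1/e\le e^{x_i\beta}\le e$ for all $i$. Integrating over this interval only,
\[
\int_\R N_x(\beta)\,d\beta\ge\frac{2c}{|x|},\qquad\text{where}\quad
c=\kappa\prod_{i=1}^{n+1}\E\left[\frac{(\eta/e)^{y_i}\exp(-e\eta)}{y_i!}\right]>0 .
\]
Dividing gives \eqref{eq:domination} with $C=M/(2c)$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{eq:tailmass}
\Pr(|\beta|>\varepsilon\mid y_1,\dots,y_{n+1})\le C\int_{|z|>\varepsilon|x|}f(y|z)\,dz .
\end{equation}
By Lemma~\ref{lem:area}, the right side is the tail of a convergent integral, so it tends to zero as $|x|\to\infty$.
\end{proof}

Because the mixing distribution is arbitrary, the intercept, the other covariates and the random effect can all be absorbed into $\eta$. The same two bounds then give the following extension, of a kind that PV mention without proof. The details are in the Appendix.

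\begin{corollary}\label{cor:full}
In model \eqref{eq:model}, let $(\beta,\zeta)$ be jointly Gaussian, and let $\beta_j$ have positive conditional variance given the other coordinates. Let $L$ be a nonempty set of observations with positive counts. Suppose that the entries $x_{ij}$, $i\in L$, vary so that $\max_{i\in L}|x_{ij}|\to\infty$, while all other data stay fixed. Then, for every mixing distribution, the marginal posterior of $\beta_j$ converges in distribution to $\delta_0$.
\end{corollary}

\subsection{Robustness of $x$-OR mixed Poisson models to extreme outliers of type-$x$}

To prevent the collapse, PV introduce the $x$-outlier rejective ($x$-OR) model, in which observation $i$ has likelihood
\begin{equation}\label{eq:xor}
(1-\theta)f(y_i|x_i\beta)+\theta f(y_i|0).
\end{equation}
As in their Theorem 3.11, we condition on $\theta\in(0,1)$. In this subsection $p_x$, $q$, $R_x$ and $Q$ are computed from \eqref{eq:xor}.

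\begin{theorem}\label{th:xor}
In the $x$-OR model, for every mixing distribution and every $\beta\neq0$, as $x\to\pm\infty$,
\[
R_x(\beta)\to R(\beta)=
\begin{cases}
1,& y\ge1,\\[6pt]
\dfrac{\theta f(0|0)+(1-\theta)\I(\beta\in H)}{\theta f(0|0)+(1-\theta)Q},& y=0,
\end{cases}
\]
and $p_x\to Rq$ in total variation. Thus the outlier is rejected if and only if $y\ge1$.
\end{theorem}

The case $y\ge1$ is due to PV. Their Theorem 3.11 asserts the limit $1$ for $y=0$ as well, and this part is false. Its proof (PV, Theorem A.9) fixes the sign of $x\beta$ and then uses the resulting limit inside the normalizing integral, where $\beta$ takes both signs. The discrepancy can be large. Take $\pi=\delta_1$, $\theta=0.1$, a centered Gaussian prior and $x_1=\dots=x_n=0$, so that $Q=1/2$. One zero count with $x\to+\infty$ raises the posterior probability of $\beta<0$ from $1/2$ to $(0.9+0.1/e)/(0.9+0.2/e)\approx0.96$. Table~\ref{tab:limits} collects the limits.

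\begin{table}[ht]
\centering
\caption{Limit of the posterior of $\beta$ as $x\to\pm\infty$, for any mixing distribution.}
\label{tab:limits}
\medskip
\begin{tabular}{lll}
\toprule
Model & Positive count & Zero count\\
\midrule
Mixed Poisson & point mass at zero & $q$ truncated to $H$\\
$x$-OR mixed Poisson & $q$ (outlier rejected) & $q$ reweighted in favor of $H$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusion}\label{sec:discussion}

The proof shows why no choice of mixing distribution can prevent the collapse. On the scale of the linear predictor, $\eta$ only translates the Poisson likelihood. Averaging translates spreads the likelihood out but preserves its area, and a covariate of size $|x|$ then compresses the curve towards $\beta=0$ by the factor $|x|$.

Heavy tails do enter the bound on the speed of collapse. The substitution in Lemma~\ref{lem:area} shows that $yf(y|\cdot)$ is the density of $W=\log G-\log\eta$, where $G\sim\text{Gamma}(y,1)$ is independent of $\eta$. The right side of \eqref{eq:tailmass} therefore equals $(C/y)\Pr(|W|>\varepsilon|x|)$. It is exponentially small in $|x|$ for the Poisson and Negative Binomial models, and it is $O(|x|^{-k})$ for the log-$t$ model with $k$ degrees of freedom.

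The $x$-OR model escapes because it adds a positive constant to the likelihood, which makes the area infinite. For a zero count, however, the likelihood has different limits at $z=-\infty$ and $z=+\infty$, and adding a constant does not remove the difference. Rejecting such observations requires a further change to the model.

\appendix
\section{Appendix}

\subsection{Non robustness of mixed Poisson models: remaining proofs}

\begin{proof}[Proof of Theorem~\ref{th:nonrobust}]
Let $\beta\ne0$ and $z=x\beta$. For large $|x|$, inequality \eqref{eq:domination} reads
\begin{equation}\label{eq:pointwise}
p_x(\beta)\le\frac{C}{|\beta|}\,|z|\,f(y|z).
\end{equation}
Since $f(y|\cdot)$ is integrable and $1/|z|$ is not integrable at infinity, $\liminf|z|f(y|z)=0$ both as $z\to+\infty$ and as $z\to-\infty$. Hence $\liminf R_x(\beta)=0$. Next, $q$ is bounded because $\pi_\beta$ is, so Lemma~\ref{lem:area} gives, for every $\beta$,
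\begin{equation}\label{eq:lower}
R_x(\beta)=\frac{f(y|x\beta)}{\int_\R f(y|xt)\,q(t)\,dt}\ge\frac{y\,|x|\,f(y|x\beta)}{\sup q}.
\end{equation}
In particular $R_x(0)\to\infty$.

Now assume \eqref{eq:tails}. By \eqref{eq:pointwise}, it suffices to show that $f(y|z)=o(1/|z|)$, and we use the usual splitting of a convolution. Write $f(y|z)=\E[h(z+V)]$, where $V=\log\eta$ and $h(t)=\exp(yt-e^t)/y!$. The function $h$ is $o(1/|t|)$ as $|t|\to\infty$ and has integral $1/y$. For large $|v|$, the variable $V$ has density $g(v)=e^v\pi(e^v)$, which is $o(1/|v|)$ by \eqref{eq:tails}. Separating the events $|V|\le|z|/2$ and $|V|>|z|/2$, we get for large $|z|$
\[
f(y|z)\le\sup_{|t|\ge|z|/2}h(t)+\frac1y\sup_{|v|>|z|/2}g(v)=o(1/|z|).\qedhere
\]
\end{proof}

The last assertion does need some condition on $\pi$. If $\Pr(\log\eta=-4^k)=2^{-k}$ for $k\ge1$, then $f(y|4^k)\ge2^{-k}\Pois(y|1)$. Under a Gaussian prior, \eqref{eq:lower} then gives $R_x(1)\to\infty$ along $x=4^k$, although the posterior still converges to $\delta_0$.

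\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $\gamma$ collect $\zeta$ and the coefficients other than $\beta_j$, and put
\[
\tilde\eta_i=\eta_i\exp\Big(\zeta_i+\sum_{l\ne j}x_{il}\beta_l\Big).
\]
The conditional prior density $\varphi(\cdot|\gamma)$ of $\beta_j$ is Gaussian with a variance that does not depend on $\gamma$. It is therefore bounded by a constant $M$, and $\kappa(\gamma)=\min_{|t|\le1}\varphi(t|\gamma)$ is positive. The posterior density of $\beta_j$ at $t$ is proportional to
\[
N(t)=\E\Big[\varphi(t|\gamma)\prod_{i=1}^{n+1}\Pois(y_i|e^{x_{ij}t}\tilde\eta_i)\Big],
\]
where the expectation is over the prior of $(\gamma,\eta_1,\dots,\eta_{n+1})$.

Choose $k\in L$ maximizing $|x_{kj}|$, and write $x=x_{kj}$. Eventually $|x|\ge1$ and $|x|\ge|x_{ij}|$ for all $i$. With $f_k(z)=\E[\Pois(y_k|e^z\tilde\eta_k)]$, we then have $N(t)\le Mf_k(xt)$ for all $t$, and
\[
N(t)\ge c=\E\Big[\kappa(\gamma)\prod_{i=1}^{n+1}\frac{(\tilde\eta_i/e)^{y_i}\exp(-e\tilde\eta_i)}{y_i!}\Big]>0
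\qquad\text{for }|t|\le1/|x| .
\]
Consequently
\[
\Pr(|\beta_j|>\varepsilon\mid y_1,\dots,y_{n+1})\le\frac{M}{2c}\int_{|z|>\varepsilon|x|}f_k(z)\,dz .
\]
Neither $c$ nor the finitely many functions $f_k$, $k\in L$, depend on the varying entries. Each $f_k$ is integrable, by Lemma~\ref{lem:area} applied to the distribution of $\tilde\eta_k$. So the bound tends to zero.
\end{proof}

\subsection{Zero counts and $x$-OR models: remaining proofs}

These limits follow from dominated convergence, as in PV. We treat all cases together.

\begin{proof}[Proof of Theorems~\ref{th:zero} and \ref{th:xor}]
Theorem~\ref{th:zero} corresponds to $\theta=0$ and $y=0$ in \eqref{eq:xor}. The probability $\Pois(y|\lambda)$ is at most one, tends to $0$ as $\lambda\to\infty$, and tends to $\I(y=0)$ as $\lambda\to0$. Thus, for $\beta\ne0$, bounded convergence in $\eta$ shows that the likelihood of the outlier satisfies
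\[
\ell_x(\beta)=(1-\theta)f(y|x\beta)+\theta f(y|0)\ \longrightarrow\
\ell(\beta)=(1-\theta)\I(y=0,\ \beta\in H)+\theta f(y|0).
\]
In each case considered, $\int\ell q>0$. Since $0\le\ell_x\le1$, bounded convergence in $\beta$ gives
\[
R_x(\beta)=\frac{\ell_x(\beta)}{\int\ell_xq}\ \longrightarrow\ R(\beta)=\frac{\ell(\beta)}{\int\ell q},
\]
which is the stated limit. The functions $R_x$ are uniformly bounded for large $|x|$, so also $\int|R_x-R|\,q\to0$, which is convergence in total variation. Finally, if $y=0$, then $0<Q<1$ implies $R>1$ on $H$. The limit therefore gives $H$ a probability greater than $Q$, and so it differs from $q$.
\end{proof}

\end{document}
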